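# Building Apparent Information Loss and Pseudorandom Isometries from Hard-to-Predict Quantum Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Engelhardt proved that pseudorandom unitary dynamics cannot be learned efficiently, and asked whether apparent randomness is necessary for this hardness. We prove two converses, for efficiently implementable ensembles and polynomial-size observers with quantum advice and memory. First, dynamics that cannot be learned beyond fidelity $1-1/\mathrm{poly}(n)$ exist if and only if some unitary dynamics, acting on a system and a maximally mixed bath, look completely depolarizing even after a learning phase. Second, suppose that prediction remains hard when the learner is told the initial state, on every efficiently preparable Clifford orbit of states. Then a circuit of independent instances of the dynamics is a pseudorandom isometry, secure against any polynomial number of adaptive forward queries. The same conclusion follows from a family of unitaries with unpredictable Choi states. Many-copy pseudorandom states thus follow from hardness of quantum prediction, without assuming one-way functions. We do not obtain pseudorandom unitaries.

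## 1 Introduction

Computational complexity offers an explanation of how a black hole can evolve unitarily and still appear to destroy information: no efficient observer can find the information [2, 3]. Quantitative versions of this idea often assume that the dynamics are pseudorandom. Under that assumption, Yang and Engelhardt [1] showed that an efficient learner with query access to the time evolution cannot predict its action on a new state. Their theorem was later used to derive event horizons from pseudorandomness on a code subspace [4].

Two questions raised in [1] concern the opposite direction. Is apparent randomness necessary for hardness of learning? And when does that hardness lead to a decohering effective description, as in Hawking's calculation?

An unlearnable unitary need not look random itself. It may conserve a charge or leave half of its qubits untouched. As in the classical theory of one-way functions, the meaningful question is what can be *built* from it. We show that failure of prediction, even by an inverse polynomial margin, suffices to build both apparent information loss and pseudorandomness.

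All our results use the following conventions, which are made precise in Section 3.

1. The dynamics act on polynomially many qubits and can be sampled and implemented in polynomial time.
2. Learners and observers are polynomial-size circuits with quantum advice, and may keep quantum memory after their queries.
3. A task is *weakly hard* if there is one polynomial $p$ such that every learner has average fidelity at most $1-1/p(n)$ for all large $n$. It is *strongly hard* if every learner has negligible fidelity.

Weak hardness is the failure threshold used in [1]. Our first theorem concerns their task, in which the learner loses its oracle and must then evolve a single copy of a random state.

**Theorem 1 (Hardness of Learning and Apparent Information Loss).** *The following are equivalent.*

1. *Some efficient ensemble of unitaries is weakly hard to learn.*
2. *Some efficient ensemble of unitaries is strongly hard to learn.*
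3. *Some efficient ensemble $Q_K$ on registers $AB$, where $A$ has at least $n$ qubits, has the following property. An efficient observer who first queries $Q_K$ freely, and then loses that oracle, cannot distinguish polynomially many adaptive uses of*
$$\rho_A\mapsto Q_K\Big(\rho_A\otimes \frac{I_B}{\dim B}\Big)Q_K^\dagger
\qquad\text{from}\qquad
\rho_A\mapsto \frac{I_{AB}}{\dim AB}.$$

The observer in the third statement receives the entire output, so the input could be recovered perfectly by applying $Q_K^\dagger$. Even so, the channel that destroys all information accounts for every efficient experiment.

Theorem 1 uses a supply of real entropy in the bath. Our main result dispenses with this supply. It requires that prediction be hard even when the learner knows the initial state.

**Theorem 2 (Pseudorandomness from Hardness of Prediction).** *Let $U_k$ be an efficient ensemble of unitaries. A learner fixes an efficiently preparable state $|\chi\rangle$ in advance and queries $U_k$. It then loses the oracle, is told a uniformly random Clifford $C$, and must prepare $U_kC|\chi\rangle$. Suppose this task is weakly hard, with the same polynomial $p$ for all $\chi$.*

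*Then there is a polynomial $r$ such that, for every polynomial $m$, there is a pseudorandom isometry from $m(n)$ qubits to $m(n)+r(n)$ qubits, secure against adaptive forward queries. Its circuit uses independent instances of $U_k$, through uncontrolled forward calls only. Pseudorandom states and quantum-accessible pseudorandom function-like states also exist.*

Thus the resulting circuit is indistinguishable from a Haar random unitary on a code subspace whose rate can be taken to one. Its key and size are fixed before the observer chooses how many queries to make. Pseudorandom unitaries satisfy the hypothesis (Appendix B), so

$$\text{pseudorandom unitaries}\ \Longrightarrow\ \text{hardness of prediction}\ \Longrightarrow\ \text{pseudorandom isometries}.$$

The quantifier over $\chi$ can be removed if the initial state is the infinite-temperature thermofield double $|\Phi\rangle$. Write $|V\rangle\!\rangle=(I\otimes V)|\Phi\rangle$ for the Choi state of $V$, and let the dynamics depend on a classical source $z$.

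**Theorem 3 (Pseudorandomness from Unpredictable Choi States).** *Let $V_{k,z}$ be an efficient keyed family of unitaries. A learner makes quantum queries to $|z\rangle\mapsto|z\rangle|V_{k,z}\rangle\!\rangle$. It then loses the oracle, is told a uniformly random $z$, and must prepare $|V_{k,z}\rangle\!\rangle$. If this task is weakly hard, then the pseudorandom objects of Theorem 2 exist.*

For example, take $V_{k,z}=U_k^\dagger P_zU_k$ with $P_z$ a Pauli operator. If pseudorandom states do not exist, then for every efficient ensemble and every polynomial $p$, some learner with access to $U_k$ and $U_k^\dagger$ prepares the Choi state of a random time-evolved Pauli operator with fidelity above $1-1/p$, for infinitely many $n$.

Two gaps remain. We do not know whether the hypothesis of Theorem 1 suffices for Theorem 2, or whether the isometry can be replaced by a unitary. Our circuits are also abstract models, and we do not claim that a black hole implements them.

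**Organization.** Section 2 explains the ideas and Section 3 gives definitions. Theorem 1 is proved in Section 4. Section 5 constructs pseudorandom states, and Section 6 constructs isometries and proves Theorems 2 and 3. Hardness amplification is proved in Appendix A.

### 1.1 Relation to Prior Work in Learning Theory and Cryptography

**Consequences of quantum hardness.** Classically, average-case hardness of learning and unpredictability each imply pseudorandomness [20, 21]. The known quantum consequences are weaker. Hardness of learning states gives one-way state generators [11, 12], and pure one-way state generators give commitments [13]. Commitments give single-copy pseudorandom states [14], and hence pseudorandom states for a number of copies fixed in advance [15, 16]. This route stops short of the original many-copy notion [5], which is separated from the single-copy notion by an oracle [17].

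Existing constructions of many-copy pseudorandom objects use one-way functions [5, 7, 8, 9], ideal oracles, or assumptions that already assert indistinguishability, as in [10]. To our knowledge, Theorems 2 and 3 are the first to start from a quantum search assumption that is not known to yield a one-way function.

**Unpredictable states.** The closest work is by Morimae, Yamada and Yamakawa [6]. They defined unpredictable state generators, built encryption from them, and asked whether they imply pseudorandom function-like states. The difficulty they identify is that a quantum state has no evident Goldreich–Levin bit. Theorem 3 answers their question positively, against non-uniform adversaries, for generators with superlogarithmic input length whose outputs are Choi states of efficient unitaries. We leave the general case open. Function-like states alone do not yield pseudorandom unitaries by any relativizing argument [19].

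**Black holes.** Brakerski [18] showed that hard instances of radiation decoding are equivalent to quantum commitments. There the circuit is public and the observer holds a subsystem. In Theorem 1 the dynamics are unknown and the observer holds the whole output.

**Borrowed techniques.** Lemma 2 builds on the duality between detecting a superposition and mapping one branch to the other [24, 25]. Its prediction case adapts the encryption argument of [6], and its learning case adds gate teleportation [26]. Lemma 5 uses Nisan–Wigderson designs [22] and their interpretation as a learning algorithm [23]. Symmetrizing labelled samples appears in [15, 16]. The simulation in Section 6 is a form of path recording [9], and its final moment comparison is of the kind used in [31]. Appendix A adapts [27, 28].

## 2 Technical Overview

**Unpredictability acts as decoherence.** Let a qubit control whether a bath is driven by a known source $z$, so that the bath ends in $V_{k,0}|\chi\rangle$ or $V_{k,z}|\chi\rangle$. An observer who holds everything and detects interference between the branches can turn the first state into the second. That is a prediction, so the qubit must appear dephased.

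If the bath is maximally mixed and $V_{k,z}=U_kP_z$, the observer instead obtains an operator correlated with $U_kP_zU_k^\dagger$. This is the correction needed to teleport an unknown state through $U_k$, so hardness of learning suffices. Dephasing in two bases then erases the qubit.

**Heating a pure state.** Dephasing leaves a record in the bath, and that record may be easy to recognize. Using a fresh bath for every qubit would create records faster than it creates entropy. We therefore reuse two baths and let them dephase each other. Unitarity ensures that this never lowers their apparent entropy. After six sweeps they appear maximally mixed, and can then erase any other register.

**Phases replace hardcore bits.** These steps consume fresh random sources, whereas a pseudorandom state must be a fixed pure state. We put the sources in superposition and attach unpredictable states to them as tags. We show that the tags make the *relative signs* of the branches look random. Many copies then look like a symmetrization of samples with independent classical sources, and the heated bath erases the tags.

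**Adaptive queries.** Finally, part of the pseudorandom state serves as a bath for the input. Teleportation reduces adaptive queries to states that can be prepared in advance.

## 3 Preliminaries

**Notation.** The security parameter is $n$. An ensemble acts on $s=\mathrm{poly}(n)$ qubits, and $d=2^s$. Its key is sampled in polynomial time. Given the key, a polynomial-time computable circuit implements the unitary and returns its ancillas to zero.

We write $|\Phi\rangle$ for the maximally entangled state, $H$ for the Hadamard gate, and $\Delta$ for dephasing in the computational basis. The Hermitian Pauli operators are $P_z$, with $P_0=I$. We write $C_w$ for the Clifford whose index is $w$ modulo the order of the Clifford group. Indexing is efficient in both directions [30].

Two experiments are *indistinguishable* if every efficient observer has negligible advantage. Observers are non-uniform, so a reduction may fix the best hybrid, random choices and advice for each $n$. Negligible bounds therefore hold uniformly over such choices.

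### 3.1 Learning and Prediction Models

**Definition 1 (Learning).** A learner queries $U_k$ on registers of its choice. It then loses the oracle, receives half of $|\Phi\rangle$, and returns a register. Its score $F$ is the fidelity of the resulting state with $|U_k\rangle\!\rangle$, averaged over $k$.

The average fidelity on a Haar random input, used in [1], is $(dF+1)/(d+1)$. Both scores define the same notion of weak hardness. In [1] the hypothesis is a circuit, while ours may also use quantum memory.

Theorems 2 and 3 are special cases of one model.

**Definition 2 (Prediction).** A *driven ensemble* is a family $V_{k,z}$, with $z\in\{0,1\}^\kappa$, such that $\sum_z|z\rangle\langle z|\otimes V_{k,z}$ is an efficient ensemble. A state is *reachable* if it equals
$$V_{k_j,z_j}\cdots V_{k_1,z_1}|b\rangle$$
for a computational basis state $|b\rangle$ and polynomially many fixed keys and sources.

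A predictor has descriptions of reachable states $\chi,\chi_1',\chi_2',\dots$ built into its circuit. Its $i$-th query is the isometry $|z\rangle\mapsto|z\rangle V_{k,z}|\chi_i'\rangle$. It then loses the oracle, is told a uniform $z$, and outputs a state. Its score is the average fidelity with $V_{k,z}|\chi\rangle$.

**Definition 3 (Pseudorandomness [5, 6, 7]).** An efficient keyed state is *pseudorandom* if any polynomial number of copies is indistinguishable from copies of a Haar random state. An efficient keyed isometry is *pseudorandom* if adaptive forward access to it is indistinguishable from access to a Haar random isometry. Efficient keyed states $\psi_{k,x}$ are *quantum-accessible pseudorandom function-like states* if the oracle $|x\rangle\mapsto|x\rangle|\psi_{k,x}\rangle$ is indistinguishable from one with independent Haar random states.

### 3.2 Hardness Amplification

**Lemma 1.** *Suppose learning or prediction is weakly hard with polynomial $p$. Then the same task is strongly hard for the tensor product of $2np(n)$ instances with independent keys and independent sources.*

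The proof is in Appendix A. After amplification we have $s\ge n$, and we work in one of two settings:

- **(P)** $V_{k,z}$ is a driven ensemble that is strongly hard to predict.
- **(L)** $V_{k,z}=U_kP_z$, where $U_k$ is strongly hard to learn.

## 4 Apparent Information Loss from Hardness of Learning

A *contact* between a qubit $c$ and an $s$-qubit bath is the unitary
$$W_{k,z}=|0\rangle\langle0|_c\otimes V_{k,0}+|1\rangle\langle1|_c\otimes V_{k,z}.$$
It costs one call to the driven ensemble, with source $cz$.

Consider an experiment with one random key $k$ and polynomially many rounds. In round $i$, a fresh uniform source $z_i$ is announced and the observer hands over a qubit. A bath in the state $\rho_i$ is attached, $W_{k,z_i}$ is applied, and both registers are returned. In the *dephased* experiment, $\Delta$ is applied to the qubit before each contact.

**Lemma 2 (Apparent Decoherence).** *The real and dephased experiments are indistinguishable in each of these cases:*

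- *in setting (P), if the $\rho_i$ are fixed reachable states or are all maximally mixed;*
- *in setting (L), if the $\rho_i$ are maximally mixed, even when the observer may query $U_k$ before the first round.*

*Proof.* In setting (P), a maximally mixed bath is a random basis state, which we may fix. So assume there that $\rho_i=|\chi_i\rangle\langle\chi_i|$.

By a hybrid argument, it suffices to change round $i$ while earlier rounds are real and later rounds are dephased. A learner simulates everything before round $i$ using its oracle. It also prepares to simulate the later rounds without the oracle:

- In (P), it samples each later $z_j$ and stores $V_{k,0}|\chi_j\rangle$ and $V_{k,z_j}|\chi_j\rangle$. A dephased round consists of measuring $c$ and returning the corresponding stored state.
- In (L), a dephased round returns the dephased qubit and an independent maximally mixed bath, so nothing needs to be stored.

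Purify this process, and let $|\mu\rangle$ be the state of all its registers, including ancillas needed later. It depends on $k$ but not on $z=z_i$. After hearing $z$, the observer applies a unitary $A_z$ and hands over $c$. The remainder of the experiment is described by an efficiently measurable acceptance projector $\Pi_z$. Neither $A_z$ nor $\Pi_z$ depends on $k$.

Define an operator on the bath of round $i$ by
$$M_z=\langle\mu|\,A_z^\dagger\,|0\rangle\langle0|_c\,\Pi_z\,|1\rangle\langle1|_c\,A_z\,|\mu\rangle .$$
Dephasing removes the two off-diagonal terms in $c$. The change in acceptance probability is therefore
$$\epsilon=2\,\mathrm{Re}\ \mathbb E_{k,z}\,a_{k,z},\qquad a_{k,z}=\mathrm{Tr}\big[M_zV_{k,z}\,\rho_i\,V_{k,0}^\dagger\big].\tag{1}$$

Holding $|\mu\rangle$, the learner can apply a channel with $M_z$ as one Kraus operator. It applies $A_z$, records the three projective measurements in fresh qubits, applies $A_z^\dagger$, and discards everything except the bath. Reversing the order of the measurements gives a channel with Kraus operator $M_z^\dagger$.

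In (P), the predictor also stores $V_{k,0}|\chi_i\rangle$. On challenge $z$, it applies the second channel to this state. Its fidelity with $V_{k,z}|\chi_i\rangle$ is at least $|a_{k,z}|^2$.

In (L), the learner also stores $|U_k\rangle\!\rangle$ and teleports its input through it. The Bell measurement gives a uniform $z$, and the input is acted on by $U_kP_z$. The learner then applies the first channel. Its score is at least
$$\mathbb E_{k,z}\Big|\frac1d\mathrm{Tr}\big[U_k^\dagger M_zU_kP_z\big]\Big|^2=\mathbb E_{k,z}|a_{k,z}|^2 .$$

In both cases the score is at least $\epsilon^2/4$ by (1). Hence $\epsilon$ is negligible. ∎

Let $A$ be a register of polynomially many qubits. Define $Q_{K,z}$ on $A$ and one bath as follows: for each qubit of $A$ in turn, apply a contact, then $H$ to that qubit, then another contact. All contacts use the same source $z$. Their keys are independent and together form $K$.

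**Lemma 3 (Apparent Erasure).** *In either setting, the following oracles are indistinguishable under polynomially many adaptive uses. Each announces a fresh uniform $z$ and then accepts a register $A$. The first attaches a maximally mixed bath, applies $Q_{K,z}$, and returns everything. The second discards $A$ and returns a maximally mixed state of the same output size. In (L), the observer may first query $U_k$ for every $k$ in $K$.*

*Proof.* In hybrid $g$, replace the first $g$ contacts of every use by $\Delta$ on their control qubits, with no action on the bath. Contact $g+1$ then meets a fresh maximally mixed bath, and its key is used nowhere else. A reduction can sample the other keys and perform all other operations itself. By Lemma 2, we may insert $\Delta$ before this contact.

A contact acts trivially on a dephased qubit and an independent maximally mixed bath. So we have reached hybrid $g+1$. In the last hybrid, each qubit undergoes $\Delta$, $H$, $\Delta$, which is the completely depolarizing channel. ∎

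### 4.1 Proof of Theorem 1

Lemma 1 gives $(1)\Rightarrow(2)$, and $(2)\Rightarrow(1)$ is immediate.

For $(2)\Rightarrow(3)$, work in setting (L) and put $Q_K=\sum_z|z\rangle\langle z|\otimes Q_{K,z}$. Let $B$ consist of the source register and the bath. A maximally mixed source register is a fresh uniform $z$, and queries to $Q_K$ can be simulated with queries to its constituent unitaries. Lemma 3 gives the claim.

For $(3)\Rightarrow(2)$, we show that $Q_K$ is strongly hard to learn. Take a learner with purified memory $|\mu\rangle$, and let $R$ be its response unitary on the input and memory. Its score on key $K$ is $F_K=\|e\|^2$, where
$$|e\rangle=\langle\!\langle Q_K|\,R\,|\Phi\rangle|\mu\rangle .$$

An observer runs the learner on half of a private copy of $|\Phi\rangle$. The reduced state of the memory is then at least $|e\rangle\langle e|$ in the operator order. Next, the observer sends half of a maximally entangled state on $A$ through the channel. It applies $R^\dagger$ to the output and the memory, and tests whether $A$ is maximally entangled with its reference.

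For the real channel, including a purification of $B$, the returned state is $|Q_K\rangle\!\rangle$. The test passes with probability at least
$$\big|\langle\Phi|\langle\mu|\,R^\dagger\,|Q_K\rangle\!\rangle|e\rangle\big|^2=F_K^2 .$$
For the depolarizing channel, it passes with probability $(\dim A)^{-2}$. Thus $(\mathbb E F_K)^2\le\mathbb E F_K^2\le4^{-n}+\mathrm{negl}(n)$. ∎

## 5 Pseudorandom States from Hardness of Prediction

From now on we work in setting (P).

**Proposition 1.** *In setting (P), pseudorandom states exist.*

### 5.1 From a Pure Bath to a Maximally Mixed Bath

Let $X$ and $Y$ be $s$-qubit registers. A *sweep from $X$ to $Y$* applies a Clifford $C_w$ to $X$, and then applies one contact between each qubit of $X$ and the bath $Y$. We take $w$ long enough that no Clifford has more than twice its uniform probability.

Starting from $|0\rangle_X|0\rangle_Y$, perform six sweeps in alternating directions. Every contact has its own independent key and its own source. Let $y$ list all the sources and Clifford indices, and call the resulting state $|\theta_y\rangle$.

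**Lemma 4 (Heating).** *For independent uniform $y_1,\dots,y_t$, with $t$ polynomial and the same random keys in every sample, the samples $(y_i,|\theta_{y_i}\rangle)$ are indistinguishable from $(y_i,I/d^2)$.*

*Proof.* We first insert $\Delta$ before every contact, proceeding in circuit order and changing all $t$ samples together.

Suppose this has been done for all contacts before contact $g$, and regard those dephasings as measurements. Condition on the earlier keys, sources and outcomes, and on the Clifford indices used so far. These data are independent of the key and sources of contact $g$.

The current bath was in a basis state at the start of this sweep, because it was either initialized to zero or measured completely in the previous sweep. Since then it has been acted on by fixed unitaries $V_{k,cz}$. It is therefore in a reachable state and is unentangled from the control register. The state of the control register can be supplied as advice, and the later contacts can be simulated with freshly sampled keys. Lemma 2 now allows us to insert $\Delta$ before contact $g$.

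It remains to analyze the fully dephased circuit. Fix the keys and sources. The dephasings commute with the contacts within a sweep, so a sweep from $X$ to $Y$ is the channel
$$\mathcal T(\omega)=W\,\Delta_X(C_w\omega C_w^\dagger)\,W^\dagger,\qquad W=\sum_x|x\rangle\langle x|\otimes T_x ,$$
where each $T_x$ is unitary. This channel fixes the identity and does not increase the Hilbert–Schmidt norm.

Decompose a traceless operator orthogonally as $\omega=\alpha+\beta$, where $\alpha=(I_X/d)\otimes\mathrm{Tr}_X\omega$ and $\mathrm{Tr}_X\beta=0$. A uniform Clifford maps a nonidentity Pauli to a diagonal one with probability $1/(d+1)$. Expanding $\beta$ in Paulis on $X$ gives
$$\mathbb E_w\|\mathcal T(\beta)\|_2^2\le\frac2d\,\|\beta\|_2^2.\tag{2}$$

The other component becomes
$$\mathcal T(\alpha)=\frac1d\sum_x|x\rangle\langle x|\otimes T_x(\mathrm{Tr}_X\omega)T_x^\dagger .$$
Its partial trace over $Y$ vanishes, so (2) applies to it in the next sweep $\mathcal T'$. Consequently
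$$\big(\mathbb E\|\mathcal T'\mathcal T(\omega)\|_2^2\big)^{1/2}\le\sqrt{2/d}\,\big(\|\alpha\|_2+\|\beta\|_2\big)\le\frac2{\sqrt d}\,\|\omega\|_2 .$$

Apply this three times, starting from $\omega=|00\rangle\langle00|-I/d^2$. Since $\|\cdot\|_1\le d\,\|\cdot\|_2$ on $XY$, the output $\rho_y$ satisfies $\mathbb E_y\|\rho_y-I/d^2\|_1\le8/\sqrt d$. This is negligible. ∎

### 5.2 From Unpredictable States to Pseudorandom Signs

Let $\mathbb F$ be the smallest field of characteristic two with at least $\kappa$ elements, and fix distinct $a_1,\dots,a_\kappa\in\mathbb F$. A *seed* is a uniformly random function $f:[\kappa]\times\mathbb F\to\{0,1\}$.

For $u\in\{0,1\}^{\ell+1}$, let $p_u$ be the polynomial of degree at most $\ell$ whose coefficients are the bits of $u$. Define
$$z_u=\big(f(i,p_u(a_i))\big)_{i\in[\kappa]},\qquad|\phi_u\rangle=V_{k,z_u}|0\rangle .$$
For $u\ne v$, the strings $z_u$ and $z_v$ read at most $\ell$ common seed positions. With $N=2^{\ell+1}$ and signs $\sigma_u=\pm1$, put
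$$|\Psi_\sigma\rangle=N^{-1/2}\sum_u\sigma_u|u\rangle|\phi_u\rangle .$$

**Lemma 5 (Pseudorandom Signs).** *Let $t$ be polynomial and $\ell=O(\log n)$. For a random key and seed, an efficient observer given $|\Psi_\sigma\rangle^{\otimes t}$ distinguishes $\sigma\equiv1$ from independent uniform signs with advantage at most $2t^{3/2}N^{-1/2}+\mathrm{negl}(n)$.*

*Proof.* Randomize the signs one at a time. Consider the step for $\sigma_v$, and fix the other signs. Write
$$|\Psi_\sigma\rangle=|g\rangle+\sigma_vN^{-1/2}|v\rangle|\phi_v\rangle .$$
Expand the tensor power as $\sum_j\sigma_v^j|\Xi_j\rangle$, where $\Xi_j$ has exactly $j$ registers labelled $v$. These vectors are orthogonal, and $\|\Xi_j\|^2$ is the binomial probability with parameters $t$ and $1/N$. Let $\Xi_{\rm odd}$ and $\Xi_{\rm even}$ be the sums over odd and even $j$. Then
$$\|\Xi_{\rm odd}\|\le\sqrt{t/N},\qquad\|\Xi_{\rm even}-\Xi_0\|\le t/N .$$

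Let $\Pi$ be the observer's acceptance projector, with advice and ancillas left implicit. Randomizing $\sigma_v$ changes the acceptance probability by
$$\big|2\,\mathrm{Re}\langle\Xi_{\rm odd}|\Pi|\Xi_{\rm even}\rangle\big|\le2\big|\langle\Xi_{\rm odd}|\Pi|\Xi_0\rangle\big|+2(t/N)^{3/2}.\tag{3}$$
We show that the first term on the right is negligible on average.

A predictor samples all seed positions that $z_v$ does not read. Its eventual challenge $z$ will fill the remaining positions, so that $z_v=z$. For $u\ne v$, the string $z_u$ depends on at most $\ell$ bits of $z$. We can thus write $z_u=\zeta(u,w_u(z))$, where $w_u(z)\in\{0,1\}^\ell$ and $\zeta$ is known before the challenge. Using one query per copy, the predictor stores $nt2^\ell$ copies of the normalized state
$$\sum_{u\ne v}\ \sum_{w\in\{0,1\}^\ell}\sigma_u|u\rangle|w\rangle\,V_{k,\zeta(u,w)}|0\rangle .$$

After receiving $z$, it adds $w_u(z)$ bitwise to the second register and measures that register. The outcome is zero with probability $2^{-\ell}$, and the remaining state is then exactly $g/\|g\|$. Except with probability $te^{-n}$, it obtains $t$ such copies, which form the normalization of $\Xi_0$.

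The predictor measures $\Pi$ and outputs the state register of a uniformly chosen copy. Let $E_i$ project copy $i$ onto $|v\rangle|\phi_v\rangle$. Its fidelity with $\phi_v$, given successful preparation, is at least
$$\frac1t\sum_i\|E_i\Pi\,\Xi_0\|^2\ \ge\ \frac1t\big|\langle\Xi_{\rm odd}|\Pi|\Xi_0\rangle\big|^2 .$$
The inequality holds because the $E_i$ commute, $\Xi_{\rm odd}$ lies in the span of their ranges, and the projector onto that span is at most $\sum_iE_i$.

Strong hardness makes the average of this quantity negligible. Summing (3) over the $N=\mathrm{poly}(n)$ signs proves the lemma. ∎

### 5.3 Proof of Proposition 1

**Construction.** Let $x=(y,z)$, where $y$ is as in Lemma 4 and $z$ is one further source. Its length $h$ exceeds $n$. For every pair $(\ell,j)$ with $1\le\ell\le n$ and $\ell<j\le h$, take an independent key and seed. These define states $\phi^{\ell,j}_u$ as in Section 5.2. The *tag* of $x$ is
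$$|\tau_x\rangle=\bigotimes_{\ell,j}\big|\phi^{\ell,j}_{x_1\cdots x_\ell x_j}\big\rangle .$$
Including every $\ell$ makes the construction independent of the number of copies.

Let $Q_{K,z}$ be the circuit of Lemma 3, with fresh keys, acting on the tag as its register $A$ and on $Y$ as its bath. Our state is
$$|\Gamma\rangle=2^{-h/2}\sum_{x=(y,z)}|x\rangle|\gamma_x\rangle,\qquad|\gamma_x\rangle=Q_{K,z}\big(|\tau_x\rangle\otimes|\theta_y\rangle\big).\tag{4}$$
It is prepared in polynomial time, coherently in $x$.

**Security.** Fix an observer using $t$ copies, and choose any $\ell=O(\log n)$. Call $x_1\cdots x_\ell$ the *prefix* of $x$.

*Step 1: insert signs.* For each $j>\ell$, a copy of $\Gamma$ can be computed from a copy of $N^{-1/2}\sum_u|u\rangle|\phi_u^{\ell,j}\rangle$ without that state's key or seed. One adds the other bits of $x$ in uniform superposition and performs the remaining operations in (4). Signs already inserted are tables of polynomial size.

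Apply Lemma 5 for each $j$. At a cost of $2ht^{3/2}2^{-\ell/2}+\mathrm{negl}(n)$, we may multiply branch $x$ of $\Gamma$ by
$$\sigma(x)=\prod_{j>\ell}\sigma^j(x_1\cdots x_\ell x_j),$$
where all entries of all the tables $\sigma^j$ are independent uniform signs.

*Step 2: average over the signs.* Let $\Pi_{\rm dist}$ project the $t$ copies onto distinct prefixes. Projecting and normalizing changes the state by at most $t2^{-\ell/2}$ in trace distance.

Take two tuples $(x^{(i)})$ and $(x'^{(i)})$, each with distinct prefixes. The expectation of $\prod_i\sigma(x^{(i)})\sigma(x'^{(i)})$ is one if they are permutations of each other, and zero otherwise. Indeed, every table entry must occur an even number of times. This forces the prefixes to match, and then forces every other bit to match.

The averaged state is therefore the mixture of
$$\frac1{\sqrt{t!}}\sum_{\pi\in S_t}\ \bigotimes_{i=1}^t|x^{(\pi(i))}\rangle|\gamma_{x^{(\pi(i))}}\rangle\tag{5}$$
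over uniform tuples with distinct prefixes.

*Step 3: replace the samples.* The state (5) can be prepared from the samples $(x^{(i)},\gamma_{x^{(i)}})$ without any key. Permute them under a uniform superposition of $\pi$, and then uncompute $\pi$ by comparing the labels with their original classical list. Conditioning on distinct prefixes changes the distribution of independent labels by at most $t^22^{-\ell}$.

For independent labels, Lemma 4 replaces each $\theta_y$ by a maximally mixed state. Lemma 3 then replaces the tag and $Y$ by a maximally mixed state. That lemma applies even though the tag depends on $z$, because its observer hears $z$ before choosing the input. We may thus replace every $\gamma_{x^{(i)}}$ by an independent maximally mixed state.

*Step 4: compare with Haar.* The output of the symmetrization is now proportional to $\Pi_{\rm dist}\Pi_{\rm sym}$, where $\Pi_{\rm sym}$ projects onto the symmetric subspace. The average of $t$ copies of a Haar random state is proportional to $\Pi_{\rm sym}$. In that state, two given prefixes agree with probability at most $2^{1-\ell}$. The projectors commute, so the two states are within trace distance $t^22^{-\ell}$.

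The total advantage is $O(ht^22^{-\ell/2})+\mathrm{negl}(n)$. This holds with $\ell=\lceil c\log_2n\rceil$ for every constant $c>0$, while $\Gamma$ does not depend on $c$. The advantage is therefore negligible. ∎

## 6 Pseudorandom Isometries from Hardness of Prediction

**Proposition 2.** *In setting (P), let $r$ be the number of qubits of $\Gamma$. For every polynomial $m$, there is a pseudorandom isometry $G$ from $m$ qubits to $m+r$ qubits. Its columns $G|x\rangle$ are quantum-accessible pseudorandom function-like states.*

### 6.1 Proof of Proposition 2

**Construction.** Divide the qubits of $\Gamma$ into a source register $Z$ of $\kappa$ qubits, a bath $B$ of $s$ qubits, a two-qubit register $E$, and a label register $L$ containing the rest. By (4), $L$ has at least $n$ qubits. Write $M=ZBE$ and $\Lambda=\dim L$.

For each input qubit $c$, define a *stage* as follows. First apply $P_e$ to $c$, controlled on the value $e$ of $E$. Then apply the one-qubit circuit $Q_{K_c,z}$ of Lemma 3 to $c$ and $B$, with $z$ read from $Z$. The keys of different stages are independent. Let $J$ be the product of the $m$ stages, and set
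$$G|\psi\rangle=J\big(|\Gamma\rangle\otimes|\psi\rangle\big).$$

**An intermediate experiment.** Consider an observer making exactly $t$ queries. For a channel $\mathcal N$ from the input register $A$ to $MA$, define an experiment $\mathrm{Exp}(\mathcal N)$ as follows.

Sample distinct uniform labels $a_1,\dots,a_t$, and prepare $t$ label registers in the state
$$\frac1{\sqrt{t!}}\sum_\pi|a_{\pi(1)}\rangle\cdots|a_{\pi(t)}\rangle .$$
Set up $t$ devices, each a unitary dilation of one use of $\mathcal N$ with its own private environment. On query $j$, apply device $i$ to the input, controlled on the $j$-th label register holding $a_i$. Return that label register and the output.

In every branch $\pi$, each device is used exactly once. Let $K_\nu$ be Kraus operators for $\mathcal N$, and let $R_0,\dots,R_t$ be the observer's unitaries, with initial state $|\xi\rangle$. Its final state is $\mathbb E_a\sum_{\nu_1,\dots,\nu_t}|v_\nu\rangle\langle v_\nu|$, where
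$$|v_\nu\rangle=\frac1{\sqrt{t!}}\sum_\pi R_t\big(|a_{\pi(t)}\rangle\otimes K_{\nu_{\pi(t)}}\big)\cdots R_1\big(|a_{\pi(1)}\rangle\otimes K_{\nu_{\pi(1)}}\big)R_0|\xi\rangle .\tag{6}$$
Changing a dilation acts isometrically on the corresponding index $\nu_i$. Hence the experiment depends only on $\mathcal N$, and not on how the devices implement it.

**Replacing $\Gamma$.** The $t$ copies of $\Gamma$ can be prepared in advance. By Proposition 1, we may replace them by copies of a Haar random state. As in Step 4 above, these are within $t^2/\Lambda$ of a symmetrization of distinct labels in $L$ with independent maximally mixed registers $M$. Since $J$ does not act on $L$, access to $G$ is indistinguishable from $\mathrm{Exp}(\mathcal N_0)$, where
$$\mathcal N_0(\rho)=J\Big(\frac{I_M}{\dim M}\otimes\rho\Big)J^\dagger .$$

**Erasing the input.** Let $\mathcal N_g$ replace the first $g$ input qubits by maximally mixed qubits, attach a maximally mixed $M$, and apply stages $g+1,\dots,m$. In $\mathcal N_g$, attaching $M$ and performing stage $g+1$ gives the channel
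$$\rho_c\mapsto\frac14\sum_e|e\rangle\langle e|\otimes\mathcal K(P_e\rho_cP_e),\tag{7}$$
where $\mathcal K$ is the first oracle of Lemma 3, with $z$ included in its output.

The channel (7) can be implemented from one Choi state of $\mathcal K$. Teleport $c$ through it and write the Bell outcome in $E$. If the Choi state is replaced by a maximally mixed state, the same procedure discards $c$ and outputs a maximally mixed state on $Mc$. The device then implements $\mathcal N_{g+1}$.

By Lemma 3, $t$ copies of this Choi state are indistinguishable from maximally mixed states. Given either collection, a reduction can build the $t$ devices, sampling the later keys itself. Thus $\mathrm{Exp}(\mathcal N_g)$ and $\mathrm{Exp}(\mathcal N_{g+1})$ are indistinguishable. We reach $\mathcal N_m$, which is completely depolarizing.

**Comparison with Haar.** Let $D=2^{m+r}$. Represent an operator $O$ by the vector $\mathrm{vec}(O)=\sum_xO|x\rangle\otimes|x\rangle$. The observer's final vector is linear in the tensor product of these vectors for its $t$ queries. Its acceptance and rejection probabilities are therefore positive linear functionals of the associated moment operator.

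Let $S=\sum_{\pi\in S_t}\pi$ permute the $t$ output–input pairs, and let $\Pi_{\rm dist}$ now refer to distinct labels in $L$. By (6), the moment operator of $\mathrm{Exp}(\mathcal N_m)$ is
$$\Omega=\frac{\Lambda^t}{\Lambda(\Lambda-1)\cdots(\Lambda-t+1)}\cdot\frac{\Pi_{\rm dist}S}{D^t}.$$

For a Haar random isometry $O$, the moment operator is $\Omega_{\rm H}=\mathbb E\,(\mathrm{vec}(O)\mathrm{vec}(O)^\dagger)^{\otimes t}$. Decompose the symmetric subspace by Schur–Weyl duality. Left and right invariance make $\Omega_{\rm H}$ a scalar on the summand for each Young diagram $\lambda$. Its partial trace over the outputs is the identity, so the hook-content formula gives this scalar as
$$\frac{t!}{\prod_{(i,j)\in\lambda}(D+j-i)} .$$
Since $S$ equals $t!$ on the symmetric subspace and commutes with $\Pi_{\rm dist}$,
$$\Omega_{\rm H}\ \ge\ \frac S{(D+t)^t}\ \ge\ \Big(1-\frac{2t^2}\Lambda\Big)\Omega .\tag{8}$$
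Applying (8) to both acceptance and rejection bounds the advantage by $2t^2/\Lambda$. Thus $G$ is pseudorandom.

**Function-like states.** The oracle $|x\rangle\mapsto|x\rangle G|x\rangle$ uses one query to $G$. It therefore suffices to prove the first inequality in (8) for a matrix with independent Haar random columns.

Such a matrix is obtained by normalizing the columns of a complex Gaussian matrix with entry variance $1/D$. The Gaussian moment operator is $S/D^t$, and it is block diagonal in the multiplicities $(t_x)$ of the input labels. Column lengths are independent of column directions. Normalization therefore divides each block by $\prod_x\prod_{i<t_x}(1+i/D)$, which is at most $(1+t/D)^t$. This gives the required inequality. ∎

### 6.2 Proofs of Theorems 2 and 3

In each case we exhibit a driven ensemble that is weakly hard to predict. Lemma 1 and Propositions 1 and 2 then give the conclusions.

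*Proof of Theorem 2.* Set $V_{k,z}=U_kC_z$, with $2^\kappa$ at least $2^n$ times the order of the Clifford group. Every reachable state is efficiently preparable, and each query of Definition 2 costs one call to $U_k$. Given a uniform Clifford $C$, a uniformly chosen $z$ with $C_z=C$ is within $2^{-n}$ of uniform. A predictor for $V$ thus gives a learner for the task in Theorem 2 with negligible loss.

Our constructions use the driven ensemble only through forward calls with a source register. Each such call is a Clifford controlled by that register, followed by an uncontrolled call to $U_k$. ∎

*Proof of Theorem 3.* Let $T$ be the Clifford circuit that maps the computational basis to the Bell basis, and set $\widetilde V_{k,z}=T^\dagger(I\otimes V_{k,z})T$. Each reachable state is $T^\dagger|O\rangle\!\rangle$ for a known unitary $O$ with a polynomial-size circuit. Transposing that circuit implements $O^{\mathsf T}$, again with clean ancillas. Moreover,
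$$\widetilde V_{k,z}\,T^\dagger|O\rangle\!\rangle=T^\dagger(O^{\mathsf T}\otimes I)|V_{k,z}\rangle\!\rangle .$$
So every query of Definition 2 can be answered with one Choi-state query. Likewise, a prediction for $\widetilde V$ becomes a prediction of $|V_{k,z}\rangle\!\rangle$ with the same fidelity after a known unitary is applied. ∎

## A Proof of Hardness Amplification

We treat both tasks together. An *instance* is a key, together with a source in the prediction task. Each of the $q=2np$ factors has a *test*, namely the projection onto its target state. In the prediction task the quantum input register is trivial. Reachable states of the product ensemble are products of reachable states, so its queries and tests split into factors.

We use singular value amplification [29, Theorem 30] in the following form.

> Let $R$ be unitary, let $\Pi,\Pi'$ be projectors, and put $O=\Pi'R\Pi$. Suppose $\gamma>1$, $0<\eta<1/2$, and $\gamma\|O\|\le1-\eta$. There is a circuit with one extra ancilla whose corresponding block is within $\eta$ of $\gamma O$ in operator norm. It uses $O\big((\gamma/\eta)\log(\gamma/\eta)\big)$ single-qubit gates, calls to $R$ and $R^\dagger$, and NOT gates controlled on $\Pi$ or $\Pi'$.

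*Proof of Lemma 1.* Suppose a learner for the product has score at least $\varepsilon=1/\mathrm{poly}(n)$ for infinitely many $n$. Put $\delta=1/p$ and $\vartheta=1-\delta/2$.

**Choosing a factor.** A *$j$-prefix* fixes the instances of factors $1,\dots,j$ and supplies a pure state to each of their input registers. Let $b_j$ be the maximum, over $j$-prefixes, of the probability that tests $j+1,\dots,q$ all pass. Dropping a test and conditioning on its instance and input shows that
$$\varepsilon\le b_0\le b_1\le\cdots\le b_q=1 .$$
For large $n$ we have $\vartheta^q\le e^{-n}<\varepsilon$. Hence some $j$ satisfies $b_{j-1}\ge\vartheta b_j$. Fix such a $j$, and take an optimal $(j-1)$-prefix as advice.

**The single-instance learner.** Place the unknown instance in factor $j$. Simulate all the other factors, purifying the random instances and inputs of those after $j$. The query phase produces a pure state $|\mu_k\rangle$, which includes all these registers. Repeating that phase with fresh advice gives any polynomial number of copies.

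Let $R$ be the product learner's response unitary. Let $\Pi=I\otimes|\mu_k\rangle\langle\mu_k|$, where the identity acts on the input of factor $j$. Let $\Pi'$ project onto passing tests $j+1,\dots,q$. This is efficient because the keys of those factors are available.

For every instance of factor $j$, the operator $O=\Pi'R\Pi$ satisfies $\|O\|^2\le b_j$, by the definition of $b_j$. On the actual challenge, applying $O$ and projecting onto test $j$ gives mean squared norm $b_{j-1}$.

Set $\eta=\delta/20$ and $\gamma=(1-\eta)/\sqrt{b_j}$, so that $\gamma\le\varepsilon^{-1/2}$. If $\gamma>1$, amplify $O$ by $\gamma$. Otherwise just apply $R$. In either case, return the output of factor $j$.

**Implementing $\Pi$.** As in [5], we use stored copies of $\mu_k$. Given $T-1$ copies, with $T$ a power of two, replace $\Pi$ by the projector onto states invariant under cyclic shifts of these copies and the working register. Phase estimation implements this test efficiently.

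The component along $\mu_k$ passes with certainty. For an orthogonal component, the $T$ shifts are mutually orthogonal, so it passes with amplitude $T^{-1/2}$. Each controlled NOT therefore has error at most $2T^{-1/2}$ when the copies are intact. By a hybrid argument, a polynomial $T$ makes the total error at most $\eta$.

**The score.** Test $j$ commutes with $\Pi'$. The new learner's score $F$ therefore satisfies
$$\sqrt F\ \ge\ \gamma\sqrt{b_{j-1}}-2\eta\ \ge\ \sqrt\vartheta-3\eta .$$
Thus $F\ge\vartheta-6\eta>1-\delta$ for infinitely many $n$, contradicting weak hardness. ∎

## B Pseudorandom Unitaries Are Hard to Predict

**Proposition 3.** *For a pseudorandom unitary ensemble on $n$ qubits, the task in Theorem 2 is strongly hard.*

*Proof.* One additional query and a swap test turn a learner with score $F$ into a test that accepts with probability $(1+F)/2$. It therefore suffices to treat a Haar random $U$. Let the learner make $t$ queries.

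Put $\psi=C\chi$ and $\psi'=C'\chi$ for independent uniform Cliffords $C,C'$. Choose a unitary $T$ with $T\psi=\psi'$ that is the identity on the orthogonal complement of their span. By Clifford invariance, the projector onto that span has expectation at most $2I/d$. Changing the queries one at a time shows that the purified memories obtained from $U$ and $UT$ have root mean square distance at most $2t\sqrt{2/d}$.

For fixed $C,C'$, the unitary $UT$ is Haar random. We may therefore evaluate the score with oracle $UT$, in which case the target is $U\psi'$. If we substitute the memory obtained from $U$, the learner's output becomes independent of $C'$ and has average fidelity $1/d$ with that target. Hence
$$\sqrt F\le\frac{1+2\sqrt2\,t}{\sqrt d},$$
which is negligible. ∎
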